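\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Thm}{Theorem}
\newtheorem{Lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{The Sharp Statistical Price of a Backdoor Trigger\\ via Recentered Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax backdoor unlearning makes a network robust to a family of triggers on $n$ clean samples. Zeng et al.\ bounded the resulting error on unseen data, but their bound grows with the trigger norm $C_\delta$ and does not vanish with $n$. The best spectrally normalized alternatives vanish with $n$ but remain linear in $C_\delta$. We determine the dependence on $C_\delta$ up to logarithmic factors. It is governed by the number $p$ of coordinates that a nonlinearity can couple. For $p\le2$, and for max-pooling of any size, the trigger is free: one bound, of the same order as the bound without an attacker, holds for all triggers at once, including unbounded and non-additive ones. For fixed $p\ge3$ the trigger costs a factor $(\ln C_\delta)^{1/2-1/p}$, and for unrestricted $p$ it costs a factor $C_\delta$. A single formula interpolates between these regimes, and we prove a matching lower bound for every $p$. In particular, pairwise coupling is the exact threshold for a trigger-free bound over Lipschitz nonlinearities. We also show that no such bound holds for evasion attacks, even on ReLU networks.
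\end{abstract}

\section{Introduction}

A backdoored classifier errs when a fixed pattern, the trigger, is applied to its input. Zeng et al.~\cite{zeng} remove backdoors by minimizing, over the weights, the largest average loss that a single trigger can cause on a small clean sample. Since the defender does not know the trigger, they recommend a generous norm bound $C_\delta$, and some of their experiments drop the norm constraint. They also observe that the method removes non-additive triggers, and leave its analysis in that case to future work.

Their generalization theorem for neural networks \cite[Theorem 3]{zeng} supports neither practice. Write $B$ for the scale of the data, $\gamma$ for the margin, and $\cS$ for the spectral complexity of Bartlett, Foster and Telgarsky~\cite{bft}. Without an attacker the generalization gap is $\tilde O(B\cS/(\gamma\sqrt n))$. The theorem in~\cite{zeng} multiplies the $(2,1)$-norm of the first layer, of width $m_1$, by $1+m_1\sqrt n\,C_\delta$. Its complexity term therefore does not tend to zero for any $C_\delta>0$.

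That defect has an easy repair. Append a constant coordinate $C_\delta$ to the input and replace the first matrix $A_1$ by $[A_1,\ A_1\delta/C_\delta]$. Then~\cite{bft} gives
\begin{equation}\label{eq:bench}
\tilde O\big((B+C_\delta)\,\cS/(\gamma\sqrt n)\big).
\end{equation}
Later bounds for general adversaries also carry the factor $B+C_\delta$~\cite{xiao}, so we take \eqref{eq:bench} as the benchmark. It loses a factor $\epsilon\sqrt d/B$ for $\ell_\infty$ triggers of radius $\epsilon$ in dimension $d$, and it is vacuous for patches with unconstrained values.

Call the factor by which a trigger inflates the attack-free bound its \emph{price}. We find the price as a function of $D=C_\delta/B$ and of the \emph{arity} $p$, the number of coordinates that a nonlinearity can couple. For large $D$, up to logarithmic factors in $n$ and the width, the answer is as follows.

\begin{center}
\begin{tabular}{lcc}
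\toprule
Nonlinearities & Price in \eqref{eq:bench} & Optimal price (this paper)\\
\midrule
$p\le2$, or max-pooling of any size & $D$ & $1$\\
fixed $p\ge3$ & $D$ & $(\ln D)^{1/2-1/p}$\\
any $2\le p\le D^2$ & $D$ & $\big(p\ln(1+D^2/p)\big)^{1/2-1/p}$\\
$p\ge D^2$ & $D$ & $D$\\
\bottomrule
\end{tabular}
\end{center}

The first row includes ReLU and max-pooling, the two nonlinearities named in the setting of \cite[Theorem 3]{zeng}. The rows together cover that theorem's full generality. All our upper bounds hold for an infinite-dimensional family of triggers that includes patches, blending, clipping and warping.

\section{Related Work}

\textbf{Generalization under Attack.}
Earlier results fall into three groups.
\textbf{1)} \emph{Shared perturbations.} Zeng et al.~\cite{zeng} introduced the problem studied here, together with the idea of treating the trigger as extra model parameters.
\textbf{2)} \emph{Upper bounds for per-sample perturbations} appear in~\cite{awasthi,mustafa,xiao}. The closest is that of Xiao et al.~\cite{xiao}, which has the form \eqref{eq:bench} with entrywise $\ell_1$ norms in place of $(2,1)$-norms.
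\textbf{3)} \emph{Lower bounds.} Yin et al.~\cite{yin} found a $\sqrt d$ factor in the Rademacher complexity of the untruncated margin under $\ell_\infty$ attacks. A large additive constant in the margin can cause such a factor without affecting any bounded loss. Our lower bounds concern the generalization gap itself.

\textbf{Norm-Based Complexity.}
We borrow from three lines of work.
\textbf{1)} \emph{Layerwise covers} built from Maurey's lemma~\cite{pisier} are due to~\cite{bft}. We keep their quantity $\cS$ and do not try to improve its dependence on depth or on the weight norms.
\textbf{2)} \emph{Covers of Lipschitz functions} go back to Kolmogorov and Tikhomirov~\cite{kt}. Golowich et al.~\cite{grs} use them to replace the upper layers of a network by a Lipschitz function of few variables. Shamir~\cite{shamir} uses a finite family of univariate functions to encode rescaled coordinatewise activations. For a single ReLU unit on bounded inputs, it is folklore that a large bias can be clipped.
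\textbf{3)} \emph{Lookup tables stored in a Lipschitz nonlinearity} give the lower bounds of Daniely and Granot~\cite{dg}; see also Magen and Shamir~\cite{ms}. We use the same device, with the trigger selecting the table.

\section{Problem Formulation}

\paragraph{Attack model.}
A trigger is a map $\tau(x)=T\psi(x)+\delta$ on $\R^d$. Here $\delta\in\R^d$, the matrix $T$ has spectral norm at most $1$, and $\psi$ applies its own $1$-Lipschitz function to each coordinate. Let $\mathcal T$ be the set of all triggers. It contains the additive triggers $x+\delta$ of~\cite{zeng}, their clipped versions, and all patches and blends $(1-\mu)\odot x+\mu\odot\delta$ with $\mu\in[0,1]^d$. A fixed warp with bilinear interpolation is a linear map $T$. If its norm is $\lambda>1$, our results apply after multiplying $s_1$ and $a_1$ below by $\lambda$.

\paragraph{Networks.}
A network $\theta$ maps $h_0$ to $\theta(h_0)=h_L\in\R^K$, $K\ge2$, through $h_i=\sigma_i(A_ih_{i-1}+b_i)$. Each $\sigma_i$ is a fixed $\varrho_i$-Lipschitz map, and $W$ bounds all dimensions. The class $\Theta$ is defined by $\|A_i\|_\sigma\le s_i$ and $\|A_i\|_{2,1}\le a_i$, where $\|\cdot\|_\sigma$ is the spectral norm and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. Put
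\[
\cS=\Big(\prod_{i=1}^Ls_i\varrho_i\Big)\Big(\sum_{i=1}^L(a_i/s_i)^{2/3}\Big)^{3/2}.
\]
We assume $s_i\le a_i$. Otherwise, lowering $s_i$ to $a_i$ leaves $\Theta$ unchanged and does not increase $\cS$.

We partition the inputs and outputs of $\sigma_i$ into \emph{blocks}, so that the outputs of a block depend only on its own inputs. A block has \emph{arity at most $p$} if it has at most $p$ inputs and at most $p$ outputs. Coordinatewise activations have arity $1$, sorting pairs of units has arity $2$, and every nonlinearity has arity at most $W$. A \emph{pooling block} has any number of inputs and the single output $\max_jg_j(z_j)$, where each $g_j$ is $\varrho_i$-Lipschitz.

\paragraph{Defense goal.}
Let $\mathcal M(v,y)=v_y-\max_{j\ne y}v_j$ be the margin, and let $\ell_\gamma(u)=\min\{1,\max\{0,1-u/\gamma\}\}$ be the ramp loss. For an i.i.d.\ sample $(x_t,y_t)_{t\le n}$, define
\[
R(\theta,\tau)=\Pr\big[\mathcal M(\theta(\tau(x)),y)\le0\big],\qquad
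\hat R_\gamma(\theta,\tau)=\frac1n\sum_{t=1}^n\ell_\gamma\big(\mathcal M(\theta(\tau(x_t)),y_t)\big).
\]
The defender minimizes $\sup_\tau\hat R_\gamma$ over some family of triggers and wants $\sup_\tau R$ to be small. A bound on $R-\hat R_\gamma$ that is uniform in $(\theta,\tau)$ also bounds $\sup_\tau R-\sup_\tau\hat R_\gamma$, for every subfamily.

\section{Theoretical Analysis}

Throughout, $c,c',c_0$ denote positive universal constants, and $c$ may change from line to line. For $x_0\in\R^d$, $v>0$ and $u\ge0$, define
\[
B(x_0)=\max\Big\{\frac\gamma\cS,\ \Big(\frac1n\sum_t\|x_t-x_0\|_2^2\Big)^{1/2}\Big\},\qquad
G(v,u)=v\ln\Big(1+\frac uv\Big)+u\ln\Big(1+\frac vu\Big),
\]
with $G(v,0)=0$. Let $\bar x$ be the sample mean.

\medskip\noindent\textbf{Generalization Bound for Neural Networks:}

\begin{Thm}\label{thm:upper}
Let $n\ge2$, $\gamma>0$ and $\xi\in(0,1)$. In each of the two cases below, with probability at least $1-\xi$, all $\theta\in\Theta$ and all admissible $\tau$ satisfy
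\begin{equation}\label{eq:main}
R(\theta,\tau)\le\hat R_\gamma(\theta,\tau)+c\,\Pi\,\frac{B\cS}{\gamma}\,\ln n\sqrt{\frac{\ln(nW)}n}+3\sqrt{\frac{\ln(2/\xi)}{2n}}.
\end{equation}
\begin{enumerate}
\item[(a)] Every block has arity at most $2$ or is a pooling block. Then every $\tau\in\mathcal T$ is admissible, the biases are unrestricted, $B=B(\bar x)$, and $\Pi=1$.
\item[(b)] Every block has arity at most $p$, where $2\le p\le W$, and $b_i=0$ and $\sigma_i(0)=0$ for all $i$. Then $\tau\in\mathcal T$ is admissible if $\|\tau(0)\|_2\le C_\delta$, $B$ is any number at least $B(0)$, and
\[
\Pi=\Big(1+\frac{G(p,\,C_\delta^2/B^2)}{\ln(nW)}\Big)^{\frac12-\frac1p}.
\]
\end{enumerate}
\end{Thm}

No property of the trigger appears in case (a). The bound has the order of the attack-free bound of~\cite{bft}, with $\ln(nW)$ in place of $\ln W$ as in~\cite{zeng}. Enlarging the trigger family can raise the empirical loss, but it does not change the complexity term. Case (b) with $p=W$ needs only the hypotheses of \cite[Theorem 3]{zeng}. Since $G(p,u)\le(1+u)(1+\ln(1+p))$, it always gives $\Pi B\le c(B+C_\delta)$.

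The proof measures each hidden state relative to the state of one triggered reference input. The shift $\delta$ then only decides which translate of $\sigma_i$ is applied. A block that receives $\nu$ terms of a Maurey approximation needs this translate to relative accuracy $\nu^{-1/2}$. We can describe the translate as an arbitrary Lipschitz map, using about $\nu^{p/2}$ bits, or by its position, using about $\kappa=G(p,C_\delta^2/B^2)$ bits. The cheaper description uses at most $\nu\kappa^{1-2/p}$ bits, which explains the exponent. The full proof is in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Matching Lower Bound:}
The price in Theorem~\ref{thm:upper} is necessary already for one layer and one additive trigger that is known in advance.

\begin{Thm}\label{thm:lower}
Let $p\ge2$, $C_\delta\ge c'$, $\kappa=G(p,C_\delta^2)$ and $n\ge\kappa$. There are a class $\Theta$ as in Theorem~\ref{thm:upper}(b) with $L=1$ and $W\le p+1$, a margin $\gamma\le\cS$, a distribution with $\|x\|_2\le1$, and a trigger $\tau(x)=x+\delta$ with $\|\delta\|_2=C_\delta$, such that
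\[
\E\sup_{\theta\in\Theta}\big[R(\theta,\tau)-\hat R_\gamma(\theta,\tau)\big]\ \ge\ c\,\frac{\kappa^{\frac12-\frac1p}}{\ln\kappa}\cdot\frac{\cS}{\gamma\sqrt n}.
\]
\end{Thm}

Theorem~\ref{thm:upper} applies to this instance with $B=1$, and the two bounds differ by a factor of at most $c\ln\kappa\,\ln n\sqrt{\ln(np)}$. For fixed $p$ and $n=\lceil\kappa\rceil$, that factor is polynomial in $\ln\ln C_\delta$. The exponent $\frac12-\frac1p$ is therefore exact, and Theorem~\ref{thm:upper}(a) becomes false if arity $2$ is replaced by arity $3$. The lower bound concerns the worst nonlinearity of a given arity; particular ones can be cheaper, as pooling shows. The construction is in Appendix~\ref{app:lower}.

\medskip\noindent\textbf{Comparison with Evasion Attacks:}
Zeng et al.\ compared upper bounds for linear models and suggested that robustness to triggers generalizes better than robustness to per-sample perturbations. For ReLU networks this can now be proved. Define $R^{\rm ev}$ and $\hat R^{\rm ev}_\gamma$ like $R$ and $\hat R_\gamma$, using the margin $\min_{\|\delta\|_\infty\le\epsilon}\mathcal M(\theta(x+\delta),y)$.

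\begin{Thm}\label{thm:evasion}
Let $0<\epsilon\le1$ and $n\ge\epsilon^2d\ge2048$. There are a class $\Theta$ of ReLU networks with biases, one hidden layer and $W=d$, a margin with $1\le\cS/\gamma\le c'\ln^2d$, and a distribution with $\|x\|_2=1$, such that
\[
\E\sup_{\theta\in\Theta}\big[R^{\rm ev}(\theta)-\hat R^{\rm ev}_\gamma(\theta)\big]\ \ge\ \frac{c\,\epsilon}{\ln d}\sqrt{\frac dn}.
\]
\end{Thm}

On the same class, the complexity term of Theorem~\ref{thm:upper}(a) is $O(\ln^2d\,\ln n\sqrt{\ln(nd)/n})$ for all triggers. For constant $\epsilon$, the sample size needed for a small uniform gap is thus polylogarithmic in $d$ for backdoors and at least nearly linear in $d$ for evasion. The proof is in Appendix~\ref{app:evasion}.

\section{Conclusion}

We determined, up to logarithmic factors, how the spectrally normalized bound for backdoor unlearning depends on the size of the trigger. For coordinatewise and pairwise activations and for max-pooling there is no dependence, even for non-additive triggers. Beyond arity $2$ the price is $G(p,C_\delta^2/B^2)^{1/2-1/p}$. These results concern uniform convergence. They do not show that the inner maximization can be solved efficiently, and they do not cover triggers generated from the input by a second network.

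\appendix
\section{Appendix}

\subsection{Generalization Bound}\label{app:upper}

Fix the sample. For a matrix $Z$ with $n$ columns, let $\|Z\|_n=\|Z\|_F/\sqrt n$, and let $Z_j$ and $Z_J$ denote a row and a set of rows. Maps act on matrices column by column. Covers are taken in $\|\cdot\|_n$ and may have arbitrary centers. The \emph{cost} of a cover or of a finite choice is the logarithm of its cardinality. We use three standard results.
\begin{itemize}
\item \emph{Maurey's lemma} \cite{pisier}. In a Hilbert space, a point in the convex hull of vectors of norm at most $\rho$ is within $\rho/\sqrt k$ of an average of $k$ of them, repetitions allowed.
\item \emph{Rademacher bound} \cite[Theorem 3.3]{mrt}. For a class of $[0,1]$-valued functions with empirical Rademacher complexity $\Re$, with probability at least $1-\xi$ every expectation exceeds its sample mean by at most $2\Re+3\sqrt{\ln(2/\xi)/(2n)}$.
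\item \emph{Dudley's integral} (see \cite[Lemma A.5]{bft}). If such a class has covering numbers $\mathcal N(\varepsilon)$ on the sample, then $\Re\le c\big(\alpha+n^{-1/2}\int_\alpha^1\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon\big)$ for all $\alpha\in(0,1]$.
\end{itemize}
The function $G$ is symmetric and homogeneous of degree one, and $\partial_uG=\ln(1+v/u)$. It is therefore increasing, concave and subadditive in each variable. For $p,\nu\ge1$ it satisfies
\begin{equation}\label{eq:G}
G(p,\nu u)\le G(p,u)+p\ln\nu,\qquad G(p,1)\le1+\ln(1+p),\qquad G(p,u)\ge\ln(1+u).
\end{equation}
For positive integers, $\binom{v+u}{u}\le e^{G(v,u)}$.

\paragraph{Recentering.}
Let $\Lambda=\ln(nW)$. In case (a) put $x_0=\bar x$, $p=2$ and $P=1$. In case (b) put $x_0=0$, $D=C_\delta/B$ and $P=1+G(p,D^2)/\Lambda$. In both cases put
\[
F=\Lambda P^{1-2/p}=\Lambda\Pi^2,\qquad \Gamma=\frac{B\cS}\gamma\ge1,\qquad r_i=\frac{a_i}{s_i}\ge1,\qquad r=\Big(\sum_ir_i^{2/3}\Big)^{3/2}.
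\]
Let $h_i(x)$ be the $i$-th hidden state on input $\tau(x)$, and let $\pi_i=B\prod_{j\le i}s_j\varrho_j$. For $i\ge1$, let $U^i$ have columns $(h_i(x_t)-h_i(x_0))/\pi_i$. Let $\tilde X$ have columns $(x_t-x_0)/B$, and put $U^0=\tilde\psi(\tilde X)$, where $\tilde\psi(z)=(\psi(x_0+Bz)-\psi(x_0))/B$. Define $\tilde A_1=A_1T/s_1$, $\tilde A_i=A_i/s_i$ for $i\ge2$, and
\[
\tilde\sigma_i(z)=\frac{\sigma_i(s_i\pi_{i-1}z)}{\pi_i},\qquad
\beta^i=\frac{A_ih_{i-1}(x_0)+b_i}{s_i\pi_{i-1}},\qquad
\phi_i(z)=\tilde\sigma_i(\beta^i+z)-\tilde\sigma_i(\beta^i).
\]
The maps $\tilde\psi,\tilde\sigma_i,\phi_i$ are $1$-Lipschitz, and $\tilde\psi,\phi_i$ vanish at $0$. Hence
\begin{equation}\label{eq:rec}
U^i=\phi_i(\tilde A_iU^{i-1}),\qquad\|\tilde A_i\|_\sigma\le1,\qquad\|\tilde A_i\|_{2,1}\le r_i,\qquad\|U^i\|_n\le1.
\end{equation}
Put $o=\tilde\sigma_L(\beta^L)$ and $\tilde\gamma=\gamma/\pi_L=r/\Gamma$. The loss on sample $t$ is $\ell_{\tilde\gamma}(\mathcal M(U^Le_t+o,y_t))$. In case (b) we have $\|h_i(0)\|_2\le D\pi_i$, so
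\begin{equation}\label{eq:beta}
\|\beta^i\|_1\le r_iD,\qquad\|o\|_2\le D.
\end{equation}
In case (a), $\beta^i$ and $o$ may be arbitrarily large.

The proof has four steps. We cover (\textbf{I}) the matrix products, (\textbf{II}) the translated nonlinearities, (\textbf{III}) the recentered network, and (\textbf{IV}) the losses.

\paragraph{Step (I): Matrix Covering.}
The first lemma deals with the unknown map $\psi$. Let $M=\lceil\log_2\sqrt n\rceil$.

\begin{Lm}\label{lm:dict}
For every $z\in\R^n$ there is a symmetric set $\mathcal G(z)$ of at most $32n^2$ vectors, each with $\|\cdot\|_n\le1$, such that $(f(z_t))_t\in3\|z\|_n\operatorname{conv}\mathcal G(z)$ for every $1$-Lipschitz $f:\R\to\R$ with $f(0)=0$.
\end{Lm}
\begin{proof}
The case $z=0$ is trivial. By scaling, assume $\|z\|_n=1$, so that $|z_t|\le2^M$. Let $I_0=[0,1]$ and $I_l=[2^{l-1},2^l]$ for $1\le l\le M$. For $\omega\in(0,1)$, let $\omega_l$ be the point at relative position $\omega$ in $I_l$. For coefficients $\varsigma_l^\pm\in[-1,1]$, define
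\[
g_{\omega,\varsigma}(u)=\sum_{l=0}^M|I_l|\big(\varsigma_l^+\mathbf 1[\omega_l<u]+\varsigma_l^-\mathbf 1[\omega_l<-u]\big).
\]
Choosing $\varsigma_l^\pm(\omega)=\pm f'(\pm\omega_l)$ gives $f(u)=\int_0^1g_{\omega,\varsigma(\omega)}(u)\,d\omega$ for $|u|\le2^M$. So $f(z)$ lies in the convex hull of the vectors $g_{\omega,\varsigma}(z)$ with all $\varsigma_l^\pm\in\{\pm1\}$.

As $\omega$ increases, the indicators of each $z_t$ change at most once. There are therefore at most $(n+1)4^{M+1}\le32n^2$ such vectors. Finally, $|g_{\omega,\varsigma}(u)|\le\max\{1,2|u|\}$, so each has norm at most $\sqrt5$. Divide them by $3$.
\end{proof}

\begin{Lm}\label{lm:matrix}
Fix $U$ with $\|U\|_n\le1$ and an integer $k\ge1$, and put $\eta=3r_i/k$. Consider the matrices $Af(U)$, where $\|A\|_{2,1}\le r_i$, the dimensions of $A$ are fixed and at most $W$, and $f$ is coordinatewise and $1$-Lipschitz with $f(0)=0$. They have a cover of radius $\eta\sqrt k$ and cost at most $ck\Lambda$. Each center $Z$ comes with integers $k_j\ge0$ such that $\sum_jk_j=k$ and $\|Z_j\|_n\le\eta k_j$.
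\end{Lm}
\begin{proof}
Write $Af(U)=\sum_{j,l}A_{jl}\,e_jf_l(U_l)$. By Cauchy--Schwarz, $\sum_{j,l}|A_{jl}|\|U_l\|_n\le r_i$. By Lemma~\ref{lm:dict}, $Af(U)$ lies in the convex hull of the symmetric set $\{3r_ie_jg:g\in\bigcup_l\mathcal G(U_l)\}$, which has at most $32n^2W^2$ elements. Apply Maurey's lemma, and let $k_j$ count the terms placed in row $j$.
\end{proof}

\paragraph{Step (II): Covering the Translated Nonlinearity.}
We need the Kolmogorov--Tikhomirov estimate with an explicit dependence on the dimension, for inputs that are bounded only in mean square.

\begin{Lm}\label{lm:kt}
Let $Y$ have at most $q$ rows and satisfy $\|Y\|_n\le\eta\nu$, where $\nu\ge1$. Let $\phi$ range over the $1$-Lipschitz maps into $\R^{q'}$, $q'\le q$, with $\phi(0)=0$. The matrices $\phi(Y)$ have a cover of radius $3\eta\sqrt\nu$ and cost at most $4(144\nu)^{q/2}\ln n$.
\end{Lm}
\begin{proof}
Put $\varepsilon=1/(2\sqrt\nu)$. Take an $\varepsilon$-net of the unit ball that contains $0$ and has at most $(3/\varepsilon)^q$ points. Joining points at distance at most $2\varepsilon$ gives a connected graph, because the ball is connected. Fix a spanning tree rooted at $0$.

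If $\phi$ is known to accuracy $\varepsilon$ at a vertex, its value at a child lies in a known ball of radius $3\varepsilon$. One of at most $7^q$ points then gives that value to accuracy $\varepsilon$. These choices determine $\phi$ on the unit ball to accuracy $2\varepsilon=\nu^{-1/2}$. Their cost is at most $(6\sqrt\nu)^qq\ln7\le(144\nu)^{q/2}$.

Now scale so that $\eta\nu=1$. Apply this construction to each of the $M+1\le4\ln n$ balls of radius $2^l$, $0\le l\le M$. For each column $y$ of $Y$, use the smallest ball that contains it. The error there is at most $\nu^{-1/2}\max\{1,2\|y\|_2\}$, so the error in $\|\cdot\|_n$ is at most $\sqrt{5/\nu}$.
\end{proof}

Given a center $Z$ from Lemma~\ref{lm:matrix} and a block with input set $J$, let $k_J=\sum_{j\in J}k_j$. Then $\|Z_J\|_n\le\eta k_J$. Call the block \emph{active} if $k_J\ge1$.

\begin{Lm}\label{lm:layer}
Let $1\le k\le n$ and fix a center $Z$ from Lemma~\ref{lm:matrix}. As $\beta^i$ varies, subject to \eqref{eq:beta} in case (b), the matrices $\phi_i(Z)$ have a cover of radius $cr_i/\sqrt k$ and cost at most $ckF$. Its centers vanish outside the outputs of the active blocks.
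\end{Lm}
\begin{proof}
Write $\beta=\beta^i$. An inactive block has input zero and hence output zero. We divide the active blocks into three kinds.

\emph{Light blocks.} A block of arity at most $p$ is light if
\begin{equation}\label{eq:light}
(144k_J)^{p/2}\le144\,k_JP^{1-2/p}.
\end{equation}
This always holds for $p=2$. For $p>2$ it is equivalent to $144k_J\le P^{2/p}$. By Lemma~\ref{lm:kt}, a light block can be covered with radius $3\eta\sqrt{k_J}$ at cost at most $576k_JF$.

\emph{Other pooling blocks, in case (a).} Let $\tilde g_j$ be the rescaled, $1$-Lipschitz versions of the $g_j$. The block's output is $\max_{j\in J}(f_j(z_j)-v_j)$, where
\[
f_j(u)=\tilde g_j(\beta_j+u)-\tilde g_j(\beta_j),\qquad v_j=\max_{l\in J}\tilde g_l(\beta_l)-\tilde g_j(\beta_j)\ge0.
\]
All entries of $Z$ are at most $H=\eta k\sqrt n$ in absolute value, and some $v_j$ equals $0$. So the maximum is at least $-H$ on every column, and replacing each $v_j$ by $\min\{v_j,2H\}$ does not change it.

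The rows with $k_j=0$ matter only through the smallest of their $v_j$. This leaves at most $k_J+1$ numbers in $[0,2H]$. Round them down to multiples of $\eta$, with at most $2k\sqrt n+1$ choices each. For each row with $k_j\ge1$, cover $f_j(Z_j)$ by Lemma~\ref{lm:kt} with $q=1$. A maximum is $1$-Lipschitz in the supremum norm, and hence in the Euclidean norm. The block is therefore covered with radius $3\eta\sqrt{k_J}+\eta\le4\eta\sqrt{k_J}$, at cost at most $ck_J\ln n$.

Squared errors add over blocks. These first two kinds thus contribute radius at most $4\eta\sqrt k$ and cost at most $ckF$.

\emph{Heavy blocks, in case (b).} Every remaining active block has $k_J\ge\nu_0:=\max\{1,P^{2/p}/144\}$. Together these blocks have at most $pk/\nu_0$ inputs. Let $u=\lfloor D^2\rfloor+1$. By \eqref{eq:beta}, the restriction of $\beta$ to these inputs lies in the convex hull of the corresponding vectors $\pm r_iDe_j$. By Maurey's lemma it is within $r_i/\sqrt k$ of an average $\hat\beta$ of $ku$ such vectors. Using $\hat\beta$ in place of $\beta$ changes each column of the output by at most $2r_i/\sqrt k$.

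An average depends only on the multiset of its terms. By \eqref{eq:G}, the cost of $\hat\beta$ is at most
\[
G\Big(\frac{2pk}{\nu_0},ku\Big)\le\frac{2k}{\nu_0}G(p,\nu_0u)
\le\frac{2k}{\nu_0}\big(G(p,D^2)+G(p,1)+p\ln\nu_0\big)\le\frac{ck\Lambda P}{\nu_0}\le ckF.
\]
Here we used $p\le W$, $p\ln\nu_0\le2\ln P$ and $\Lambda P/\nu_0\le144F$.
\end{proof}

\paragraph{Step (III): The Recentered Network.}
Fix an integer $1\le k\le n$. We claim that the matrices $U^L$ have a cover of radius $cr/\sqrt k$ and cost at most $ckF$, with centers of norm at most $1$.

Let $w_i=(r_i/r)^{2/3}$, so that $\sum_iw_i=1$. If $kw_i<1$ for some $i$, then $r/\sqrt k>r\sqrt{w_i}\ge1$. In that case the zero matrix, with no active blocks, is a cover.

Otherwise give layer $i$ the budget $q_i=\lfloor kw_i\rfloor\ge kw_i/2$. For $i=1$, apply Lemma~\ref{lm:matrix} to $\tilde X$, which covers $\tilde A_1U^0$. For $i\ge2$, apply it to the center $V^{i-1}$ already chosen, which covers $\tilde A_iV^{i-1}$. Then apply Lemma~\ref{lm:layer}, and let $V^i$ be the projection of the resulting center onto the unit ball of $\|\cdot\|_n$. The projection preserves zero rows and does not increase the distance to $U^i$. By \eqref{eq:rec},
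\[
\|U^i-V^i\|_n\le\|U^{i-1}-V^{i-1}\|_n+cr_i/\sqrt{q_i},
\]
where the first term on the right is absent for $i=1$. The total error is at most $c\sum_ir_i/\sqrt{kw_i}=cr/\sqrt k$. The total cost is at most $cF\sum_iq_i\le ckF$.

We record with each center all the choices that produced it. In particular, it determines the active blocks of the last layer, their kinds, and the vector $\hat\beta$ of that layer.

\paragraph{Step (IV): Proof of Theorem~\ref{thm:upper}.}
The map $v\mapsto\ell_{\tilde\gamma}(\mathcal M(v,y))$ is $(2/\tilde\gamma)$-Lipschitz in the supremum norm. Replacing $U^L$ by its center $V$ therefore changes the vector of losses by at most $c\Gamma/\sqrt k$. It remains to describe the offset $o\in\R^K$ without paying for all $K$ classes or, in case (a), for its size.

Let $S$ consist of the outputs of the active blocks of the last layer, together with the two other classes that have the largest $o_j$ (all other classes, if fewer than two remain). Choosing these two costs at most $2\ln W$. If $y_t\notin S$, some other class scores at least as high as $y_t$, and the loss is $1$. If $y_t\in S$, a strongest competitor of $y_t$ also lies in $S$. So only the offsets in $S$ matter.

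Let $o^*=\max_jo_j$, attained at $j^*\in S$, and put
\[
o'_j=\max\{o_j-o^*,\,-2\sqrt n-\tilde\gamma\}\qquad(j\in S).
\]
The entries of $V$ are at most $\sqrt n$ in absolute value. A class whose offset is clipped therefore scores at least $\tilde\gamma$ below $j^*$, both before and after clipping. If such a class is the label, the loss remains $1$. If $j^*$ is the label, its lead over such a class remains at least $\tilde\gamma$. For any other label, $j^*$ is a stronger competitor than such a class. Hence $o'$ gives the same losses as $o$.

We now specify $o'$ to accuracy $cr/\sqrt k$ in the supremum norm.
\begin{itemize}
\item Outside the heavy blocks, round $o'_j$ up to a multiple of $r/\sqrt k$. Since $r\ge1$, $\tilde\gamma\le r$ and $k\le n$, there are at most $4n$ choices per coordinate. A pooling block has one output, and a light block has at most $p\le(144k_J)^{p/2}$. By \eqref{eq:light}, the total cost is at most $ckF$.
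\item On the heavy blocks, $\tilde\sigma_L(\hat\beta)$ already gives $o$ to accuracy $r_L/\sqrt{q_L}\le\sqrt2\,r/\sqrt k$. If there is a heavy block, we also round $o^*\in[-D,D]$ to a multiple of $r/\sqrt k$. By \eqref{eq:G}, this costs at most $\ln(2D\sqrt n+2)\le c\Lambda P$. The existence of a heavy block implies $k\ge\nu_0$, so $\Lambda P\le144kF$.
\end{itemize}

Thus, for every $1\le k\le n$, the loss class has a cover of radius $c_0\Gamma/\sqrt k$ and cost at most $ckF$, where we may take $c_0\ge1$. Let $\alpha=c_0\Gamma/\sqrt n$. If $\alpha\ge1$, then \eqref{eq:main} is trivial. Otherwise, for $\varepsilon\in[\alpha,1]$ take $k=\lceil c_0^2\Gamma^2/\varepsilon^2\rceil\le n$. This gives $\ln\mathcal N(\varepsilon)\le c\Gamma^2F/\varepsilon^2$, and Dudley's integral yields
\[
\Re\le c\,\Gamma\ln n\sqrt{F/n}.
\]
Since $R(\theta,\tau)$ is at most the expected ramp loss and $F=\Pi^2\ln(nW)$, the Rademacher bound gives \eqref{eq:main}. \qed

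\subsection{Lower Bounds}

Both constructions use the following standard consequence of shattering.

\begin{Lm}\label{lm:shatter}
Let the data be uniform on $N$ labeled points, where $2\le N\le n$. Suppose that for every subset of these points, some model has margin at most $0$ on the subset and at least $\gamma$ off it. Then the expected supremum of the risk minus the empirical ramp loss is at least $\frac17\sqrt{N/n}$.
\end{Lm}
\begin{proof}
Let $n/N+Y_t$ be the number of occurrences of point $t$. The subset $\{t:Y_t<0\}$ gives the gap $\sum_t|Y_t|/(2n)$. The centered binomial variable $Y_t$ has variance $v\ge n/(2N)\ge1/2$ and fourth moment at most $v+3v^2\le5v^2$. By H\"older's inequality, $\E|Y_t|\ge v^{3/2}/(\E Y_t^4)^{1/2}\ge\sqrt{n/(10N)}$.
\end{proof}

\subsubsection{Proof for backdoor triggers}\label{app:lower}

We first recall the classical packing estimate for the $\ell_1$ ball.

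\begin{Lm}\label{lm:pack}
If $D^2\ge32$, the $\ell_1$ ball of radius $D$ in $\R^p$ contains at least $e^{cG(p,D^2)}$ points at mutual Euclidean distance at least $1$.
\end{Lm}
\begin{proof}
Suppose $D^2\ge4p$. The ball contains a Euclidean ball of radius $D/\sqrt p$, and by volume it contains at least $(D^2/p)^{p/2}$ such points. This suffices because $G(p,D^2)\le p\ln(1+D^2/p)+p$.

Suppose $D^2<4p$, and let $j=\lfloor D^2/32\rfloor$. There are at least $(p/(4j))^{j/2}$ subsets $I\subset[p]$ of size $j$ whose pairwise intersections have size less than $j/2$ \cite[Lemma 10.12]{fr}. The vectors $(D/j)\mathbf 1_I$ have squared distances at least $D^2/j\ge1$. The logarithm of their number is at least $(D^2/128)\ln(8p/D^2)$. This suffices because $G(p,D^2)\le D^2+D^2\ln(1+p/D^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lm:pack} with $D=C_\delta/6$ and multiply the points by $6$. At most one of them has norm less than $3$; discard it. By concavity, $G(p,D^2)\ge\kappa/36$, and by \eqref{eq:G}, $\kappa$ is large when $c'$ is. So for some integer $N\ge2$ with $c\kappa\le N\le\kappa$, we obtain points $\beta_f\in\R^p$ indexed by $f\in\{\pm1\}^N$. They satisfy $\|\beta_f\|_1\le C_\delta$ and lie at distance at least $3$ from each other and from $0$.

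Let $m=\min\{p,\lceil\log_2N\rceil\}$ and $\gamma=\frac12N^{-1/m}$. Then $\frac14N^{-1/p}\le\gamma\le\frac12$. By volume, the unit ball of $\R^m$ contains points $z_1,\dots,z_N$ at mutual distance at least $2\gamma$. Let $E:\R^m\to\R^p$ be the coordinate embedding, and define
\[
g(0)=0,\qquad g(\beta_f+Ez_t)=\gamma f_t.
\]
Any two of these arguments are at distance at least $2\gamma$. So $g$ is $1$-Lipschitz on them, and McShane's formula $g(z)=\min_w(g(w)+\|z-w\|_2)$ extends it to a $1$-Lipschitz function on $\R^p$.

Take $K=2$, $\sigma_1(z)=(g(z),0)$, $s_1=2$ and $a_1=m+1$, so that $\cS=m+1$. Let the data be uniform on the points $(z_t,0)\in\R^{m+1}$, all with label $1$, and let $\delta=(0,\dots,0,C_\delta)$. The matrix $A_f=[E,\ \beta_f/C_\delta]$ satisfies both norm constraints. On the triggered point $(z_t,C_\delta)$ it gives margin $\gamma f_t$. By Lemma~\ref{lm:shatter} and the bound $\cS/\gamma\le4(m+1)N^{1/p}$, the expected gap is at least
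\[
\frac17\sqrt{\frac Nn}\ \ge\ \frac{N^{\frac12-\frac1p}}{28(m+1)}\cdot\frac{\cS}{\gamma\sqrt n}.
\]
Since $N\ge c\kappa$ and $m+1\le2+\log_2\kappa$, the theorem follows.
\end{proof}

\subsubsection{Proof for evasion attacks}\label{app:evasion}

Let $m\ge4$ be the largest even integer with $8m^22^m\le\epsilon^2d$. Then $m\le\log_2d$ and $2^m\ge c\epsilon^2d/\ln^2d$. Work on $Q=\{\pm1\}^m$ with the uniform measure and the convolution $(f*g)(s)=\E_\zeta f(\zeta)g(s\odot\zeta)$. Let $g(\zeta)=|\sum_j\zeta_j|$.

\paragraph{Inverting $g$.}
The discrete derivative of $g$ in any coordinate is the majority function of the other $m-1=2h+1$ coordinates. The formula for the Fourier coefficients of majority \cite[Theorem 5.19]{od} therefore gives, for $|I|=2j+2$,
\[
|\hat g(I)|=\frac{\binom hj\binom{2h}h}{4^h\binom{2h}{2j}}=\frac{\binom{2j}j\binom{2h-2j}{h-j}}{4^h\binom hj}\ge\frac{2^{-h}}{2h+1}\ge\frac{2^{-m/2}}m.
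\]
Here we used $\binom{2j}j\ge4^j/\sqrt{4j+1}$. Also $\hat g(\emptyset)\ge1$. Let $w(\zeta)=\sum_{|I|\text{ even}}\hat g(I)^{-1}\prod_{j\in I}\zeta_j$. Then $\E w^2\le2^{2m-1}m^2$, and $f*w*g=f$ for every even function $f$.

Let $f:Q\to\{\pm1\}$ be a uniformly random even function. It consists of $2^{m-1}$ independent signs. Each value of $f*w$ is a linear combination of these signs whose squared coefficients sum to $2^{1-m}\E w^2\le2^mm^2$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:good}
\|f*w\|_\infty\le2m^{3/2}2^{m/2}
\end{equation}
fails with probability at most $2^{m+1}e^{-2m}<1/2$. By the Sauer--Shelah lemma, a family containing more than half of all sign patterns on $2N$ points shatters $N$ of them. So the even functions satisfying \eqref{eq:good} shatter a set $Q_0\subset Q$ of size $N=2^{m-2}$.

\paragraph{The networks.}
Put $\gamma=m^{-1/2}$, $q=\lfloor(d-m)/2^m\rfloor$ and $d'=q2^m\ge d/2$. For $f$ satisfying \eqref{eq:good}, let $\lambda=\gamma(f*w)/(\epsilon\sqrt{d'})$. The choice of $m$ gives $\|\lambda\|_\infty\le1$.

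Let $A\in\R^{m\times d}$ consist of the identity $I_m$, followed by $q$ copies of the column $(1+\lambda(\zeta))\zeta/\sqrt{d'}$ for each $\zeta\in Q$, followed by zero columns. Then $AA^\top\preceq5I_m$. For every $s'\in Q$,
\[
\epsilon\|A^\top s'\|_1=\epsilon m+\epsilon\sqrt{d'}\,\big((1+\lambda)*g\big)(s')=\mu+\gamma f(s'),\qquad\text{where }\mu=\epsilon m+\epsilon\sqrt{d'}\,\E g.
\]
For $s\in Q$, let $x_s=(s/\sqrt m,0)\in\R^d$. Then
\[
\max_{\|\delta\|_\infty\le\epsilon}\|A(x_s+\delta)\|_1=\max_{s'\in Q}\big[\gamma\langle s',s\rangle+\mu+\gamma f(s')\big]=\sqrt m+\mu+\gamma f(s),
\]
because $\langle s',s\rangle\le m-2$ for $s'\ne s$.

Consider the network with scores $(\sqrt m+\mu-\|Ax\|_1,\ 0)$. It has $2m$ ReLU units, with first matrix $\binom{A}{-A}$. It lies in the class with $s_1=\sqrt{10}$, $a_1=2\sqrt5\,m$ and $s_2=a_2=\sqrt{2m}$, for which $1\le\cS/\gamma\le cm^2$. For label $1$, its evasion margin at $x_s$ is $-\gamma f(s)$. Apply Lemma~\ref{lm:shatter} to the points $x_s$, $s\in Q_0$. Since $c\epsilon^2d/\ln^2d\le N\le n$, this proves Theorem~\ref{thm:evasion}. \qed

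\end{document}
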